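# A Phase Transition for Learning Transfers in Random Principal–Agent Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

In a tree of principals and agents, the transfer that buys an action from a player depends on the rewards of all her descendants. We ask whether this dependence fades with distance on a typical instance, and what the answer means for learning. For i.i.d. Gumbel mean rewards, $K$ actions and $B\ge2$ children per player, it fades if and only if $KB\le6$. In that case a decentralized algorithm gives every player a sublinear regret bound that does not involve the depth $D$. Otherwise, the horizon needed to learn has order exactly $m^D$, even for a central planner. Here $m=B(1-h_K)$, where $h_K$ is the expected harmonic mean of $K$ standard exponential variables. Long-range dependence also occurs for every log-concave reward law, including the uniform one. Once $B$ is large, knowing all rewards except those of the leaves predicts the root's equilibrium action barely better than chance, at any depth.

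## 1 Introduction

When tasks are delegated through several layers, each participant pays her subcontractors and is paid by her client. Scheid, Boursier, Durmus, Moulines and Jordan (2025) model this as a bandit game on a tree, and show that transfers between neighbors lead selfish learners to the efficient outcome. Their bound for a player of height $d$ is $\tilde O(T^{1-1/(2d^2)})$, and it requires $\log T$ to exceed $D^2$.

They observe that distant descendants influence a player indirectly, although her reward involves only her children. The influence passes through prices. What a child charges depends on what his own children charge, and so on down to the leaves. Their experiments draw the mean rewards independently at random, and for such instances the strength of this influence can be measured. This suggests the following question:

*In a random hierarchy, are optimal transfers determined by nearby players, or must the bottom of the tree be learned before the top can act well?*

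Two effects compete. A given descendant is less likely to matter as he gets further away, but the number of descendants grows exponentially.

**Contributions and Techniques.** For Gumbel rewards we locate the transition exactly and settle the critical case (Theorem 4.2). We then show that the same transition governs learning. On one side, regret is bounded uniformly in the depth. On the other, we determine the required horizon up to constants (Theorems 4.3 and 4.4). Finally, we prove that wide trees have long-range dependence for all log-concave laws (Theorem 4.6).

The main object is the set of players who change their action when the root changes hers. For Gumbel rewards, this set is a Galton–Watson tree. If it dies out, a Poincaré inequality shows that prices are local. If it survives, we perturb the leaves on the scale $m^{-D/2}$ and show that the linear response at the root dominates all nonlinear corrections. General laws require a different argument, which couples two hierarchies that differ only at the leaves.

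## 2 Related Works

Principal–agent bandits with two players were studied by Dogan et al. (2023), Scheid et al. (2024a,b) and Liu and Ratliff (2025). We take price search by bisection from Scheid et al. (2024a), and the tree model and its regret decomposition from Scheid et al. (2025). The rate $T^{2/3}$ for learning prices from bandit feedback appears in Kandasamy et al. (2023).

The closest work on random instances is Gamarnik et al. (2014). They give sufficient conditions for correlation decay in decision networks with known rewards, and use them to truncate dynamic programming. Our algorithm borrows this truncation. Their conditions for uniform and Gaussian rewards require pairwise interactions that are weak compared with individual biases. Our model has no such small parameter, and our condition is also necessary.

Our notion of locality is a quantitative form of *endogeny* (Aldous and Bandyopadhyay, 2005), and the comparison of two copies comes from that theory. Endogeny criteria are known for finite-state recursions (Warren, 2005) and minimax games (Martin and Stasiński, 2018). Angel et al. (2026) prove endogeny of a noisy min-max game at large degree, whereas large degree destroys it here. The idea that a branching process decides stability appears in Derrida and Pomeau (1986) and Wästlund (2009). Sensitivity of optimizers to small noise is known as disorder chaos (Chatterjee, 2014; Ganguly and Hammond, 2020).

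For $B=1$, our recursion is the front model of Brunet and Derrida (2004), who discovered that Gumbel weights make it stationary. See also Comets et al. (2013). Our calculation starts from their observation. The transition itself requires branching.

## 3 Setting

**Model.** The players form a complete $B$-ary tree with $D\ge2$ layers and root $r$. We write $|v|$ for the distance from $v$ to $r$, and $\mathrm{ch}(v)$ for her children. Everyone has the action set $[K]$, with $K\ge2$.

In each round $t\le T$, the players move from the top down. Player $v$ receives a recommendation $b_t^v$ and an offer $\pi_t^v\ge0$, which is paid if she complies. The root receives no offer. Player $v$ then chooses an action $A_t^v$ and makes an offer to each child. At the end of the round she observes her children's actions and her reward. This reward is $\theta^v(A_t^v,A_t^{\mathrm{ch}(v)})$ plus independent standard Gaussian noise.

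**Random Rewards.** The means $\theta^v(a,b)$ are drawn once, independently, from a common density. In the *logit model* they are standard Gumbel, $\mathbb P(\theta\le z)=\exp(-e^{-z})$, as in discrete choice theory (McFadden, 1974). Expectations include this draw. The constants $c,C>0$ depend only on $K$ and $B$, and may change from line to line.

**Optimal Transfers.** Let $V^v(a)$ be the largest total reward of the subtree of $v$ when she plays $a$. Then $V^v=\theta^v$ at a leaf, and elsewhere

$$V^v(a)=\max_{b\in[K]^B}\Big\{\theta^v(a,b)+\sum_{w\in\mathrm{ch}(v)}V^w(b_w)\Big\}.\tag{1}$$

The maximizer is almost surely unique, and we denote it by $(\beta^w(a))_{w\in\mathrm{ch}(v)}$. The optimal transfer, or *price*, of Scheid et al. (2025) and the associated utilities are

$$\tau^v(a)=\max V^v-V^v(a),\qquad \mu^v(a,b)=\theta^v(a,b)-\sum_w\tau^w(b_w),\qquad \mu^{\star,v}(a)=\max_b\mu^v(a,b).$$

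The vectors $\mu^{\star,v}$ and $V^v$ differ by a constant. The root's equilibrium action is $a^\star=\arg\max V^r$.

**Regret.** Scheid et al. (2025) bound the regret of $v$ by the sum $\overline{\mathfrak R}^v$ of three nonnegative terms, the action, payment and deviation regrets:

$$\mathfrak R^v_{\rm act}=\sum_t\Big[\max_a\{\mu^{\star,v}(a)+\mathbf 1_{\{a=b_t^v\}}\pi_t^v\}-\mu^v(A_t^v,b_t^{\mathrm{ch}(v)})-\mathbf 1_{\{A_t^v=b_t^v\}}\pi_t^v\Big],$$

$$\mathfrak R^v_{\rm pay}=\sum_t\sum_{w\in\mathrm{ch}(v)}\big(\pi_t^w-\tau^w(b_t^w)\big)_+,\qquad \mathfrak R^v_{\rm dev}=\sum_t\big(\theta^v(A_t^v,b_t^{\mathrm{ch}(v)})-\theta^v(A_t^v,A_t^{\mathrm{ch}(v)})\big)_+.$$

**Range of Influence.** Let $F=\tau^r(2)-\tau^r(1)=V^r(1)-V^r(2)$ be the relative price of two actions. Every player is the root of her own subtree, so it suffices to study $r$. For $1\le n<D$, define

$$\Gamma_n=\mathbb E\,\mathrm{Var}\big(F\mid \theta^v,\ |v|<n\big).$$

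This is the uncertainty about $F$ that remains when the first $n$ layers are known exactly.

## 4 Algorithm and Results

**Disagreements.** Let $x$ and $y$ be the best action profiles given that the root plays $1$ and $2$ respectively. Thus $x^w=\beta^w(x^v)$ and $y^w=\beta^w(y^v)$ for $w\in\mathrm{ch}(v)$. Let $Z_k$ count the players with $|v|=k$ and $x^v\ne y^v$. For independent standard exponential variables $E_1,\dots,E_K$, set

$$h_K=\mathbb E\Big[\frac K{E_1^{-1}+\dots+E_K^{-1}}\Big],\qquad q=1-h_K,\qquad m=Bq.$$

**Lemma 4.1.** *In the logit model, $(Z_k)_{k<D}$ is a Galton–Watson process with offspring law $\mathrm{Bin}(B,q)$. Moreover:*

- *$m<1$ if $B=1$ or $(K,B)\in\{(2,2),(3,2)\}$;*
- *$m=1$ if $(K,B)=(2,3)$;*
- *$m>1$ in all other cases.*

For $B\ge2$, the condition $m\le1$ therefore reads $KB\le6$. With two actions, $m=B/3$.

**Theorem 4.2.** *In the logit model, $\Gamma_n$ is the same for all $D>n$, and*

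$$\begin{aligned}
c\,n^{-4}m^n\le{}&\Gamma_n\le C\,m^n&&\text{if }m<1,\\
c\,n^{-5}\le{}&\Gamma_n\le C\,n^{-1/4}&&\text{if }m=1,\\
c\le{}&\Gamma_n&&\text{if }m>1.
\end{aligned}$$

With two actions, influence thus decays exponentially for two children, polynomially for three, and does not vanish for four.

**Our Algorithm.** The algorithm `SWEEP`, specified in Appendix A, has three phases. Each player first samples her own reward table and draws an estimate from her posterior. All layers then run several sweeps of price discovery *simultaneously*. In a sweep, a player answers her parent using her current values while searching for her children's current prices. Finally, everyone commits. Each sweep carries information up one layer, so when prices are local the number of sweeps need not depend on $D$.

**Theorem 4.3.** *In the logit model, if all players run `SWEEP`, then for every $D,T\ge2$ and every player $v$,*

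$$\mathbb E\,\overline{\mathfrak R}^v\le\begin{cases}C\,T^{2/3}&\text{if }m<1,\\ C\,T^{4/5}&\text{if }m=1,\\ C\,m^{D/3}\,T^{2/3}&\text{if }m>1.\end{cases}$$

*When $m\le1$, the algorithm does not use $D$.*

**The Learning Horizon.** The last bound becomes useful once $T$ exceeds $m^D$. No protocol can improve on this horizon.

**Theorem 4.4.** *In the logit model with $m>1$, every protocol satisfies*

$$\mathbb E\,\mathfrak R^r_{\rm act}\ge c\min\{T,m^D\}.$$

*This holds even if a central planner chooses all actions, sees all observations, and knows the mean rewards of all non-leaf players.*

The two theorems immediately give the following.

**Corollary 4.5.** *Fix $K$ and $B$ in the logit model, and let $D,T\to\infty$. If $m\le1$, then $\max_v\mathbb E\,\overline{\mathfrak R}^v=o(T)$ is achievable however fast $D$ grows. If $m>1$, it is achievable if and only if $T/m^D\to\infty$.*

**Other Reward Laws.** Both behaviors also occur for uniform, Gaussian and all other log-concave rewards.

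**Theorem 4.6.** *For each $K$ there is $B_0(K)$ such that the following holds for every log-concave reward density and every $D\ge2$.*

1. *If $B=1$, then $\Gamma_n\le C\,\mathrm{Var}(\theta)\,(1-K^{1-K})^n$.*
2. *If $B\ge B_0(K)$, every predictor $\hat a$ based on the exact mean rewards of all non-leaf players satisfies*
$$\mathbb P(\hat a=a^\star)\le\frac1K+\frac1B.$$

Part 1 is a simple variant of the forgetting property in Comets et al. (2013, Proposition 2.1), included for contrast. Part 2 is the substantial statement. Its proof needs neither stationarity nor convergence of the price distribution.

## 5 Final Remarks and Conclusion

**Scope of the Bounds.** Our guarantees average over instances, and Gumbel means are unbounded. They complement the guarantees of Scheid et al. (2025), which concern each bounded instance. We do not claim that the powers of $T$ in Theorem 4.3 are optimal, or that following `SWEEP` is an equilibrium of the repeated game.

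**Why Action Regret?** Theorem 4.4 concerns action regret, the quantity that Scheid et al. (2025) propagate up the tree. It does not bound the signed net regret, which a principal can reduce by underpaying children who comply anyway.

**Conclusion.** In the logit model, the single number $m$ decides both whether prices are local and how long they take to learn. For uniform rewards we have shown that both phases exist. The exact threshold and the learning horizon for that law remain open.

## Appendix A. Detailed Explanations on the Algorithm

Write $\operatorname{osc}g=\max g-\min g$. The parameters are as follows, with $J=\lceil\log_2((B+1)^nT)\rceil$ in every case.

| Regime | $N$ | $n$ |
|---|---|---|
| $m<1$ | $\lceil T^{2/3}\rceil$ | $\lceil\log T/\log(1/m)\rceil$ |
| $m=1$ | $\lceil T^{4/5}\rceil$ | $\lceil T^{2/5}\rceil$ |
| $m>1$ | $\lceil m^{D/3}T^{2/3}\rceil$ | $D-1$ |

To *answer with* a vector $Q$ means to play the action $a$ maximizing $Q(a)$ plus the transfer offered for $a$. Ties are broken in favor of the recommendation.

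**Algorithm `SWEEP` (player $v$, stopped at round $T$).**

1. **Sampling.** For $NK^{B+1}$ rounds, follow the parent's recommendation. The root cycles through her actions instead. On successive plays of each action $a$, recommend the profiles $b\in[K]^B$ in cyclic order, with zero transfers. Then draw $\hat\theta^v$ from the posterior of $\theta^v$, and set $\Lambda^v=\operatorname{osc}\hat\theta^v$ and $Q_0^v(a)=\max_b\hat\theta^v(a,b)$.

2. **Sweeps $k=1,\dots,n+1$, of $KJ$ rounds each.** Answer with $Q_{k-1}^v$. For each action $a'$, run $J$ bisection steps on $[0,2\Lambda^v]$ with all children in parallel. Let $\hat\tau_k^w(a')$ be the smallest offer that child $w$ accepted for $a'$, or $+\infty$ if he accepted none. Set
$$Q_k^v(a)=\max_b\Big\{\hat\theta^v(a,b)-\sum_w\hat\tau_k^w(b_w)\Big\}.$$
A leaf keeps $Q_k^v=\hat\theta^v$.

3. **Commitment.** Answer with $Q_n^v$. After choosing $a$, recommend a profile $b$ attaining $Q_{n+1}^v(a)$, and offer $\hat\tau_{n+1}^w(b_w)$ to each child $w$.

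By induction from the root, every player plays each action $NK^B$ times during sampling. Every mean is therefore observed at least $N$ times, on a deterministic schedule.

## Appendix B. Proofs

### B.1 Standard tools

**(T1) Poincaré inequalities.** Let $X$ have independent coordinates with log-concave densities and variances at most $\sigma^2$. For Lipschitz $f$ and $1\le p\le3$,

$$\mathbb E|f(X)-\mathbb Ef(X)|^p\le C\sigma^p\,\mathbb E|\nabla f(X)|^p,$$

where $|\cdot|$ is the Euclidean norm and $C$ is universal. This combines the one-dimensional Cheeger bound of Bobkov (1999) with the tensorization and moment inequalities of Bobkov and Houdré (1997).

**(T2) Posterior variance.** Let $\theta$ be Gumbel, and observe $Y=\theta+\sigma\xi$ with $\xi$ standard Gaussian. The negative logarithm of the posterior density has second derivative $\sigma^{-2}+e^{-z}$. The posterior is thus log-concave, and the Cramér–Rao and Brascamp–Lieb (1976) inequalities give

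$$\big(\sigma^{-2}+\mathbb E[e^{-\theta}\mid Y]\big)^{-1}\le\mathrm{Var}(\theta\mid Y)\le\sigma^2.$$

**(T3) Gumbel maxima.** Let $\xi_i$ be i.i.d. Gumbel, let $s_i$ be constants, and put $P_i=e^{s_i}/\sum_je^{s_j}$. Let $I$ maximize $\xi_i+s_i$, and let $G$ be the maximum minus $\log\sum_je^{s_j}$. Let $\mathrm{gap}$ be the difference between the two largest values. Multiplying the winner's density by the other distribution functions gives

$$\mathbb P(I=i,\ G\in dz,\ \mathrm{gap}>t)=P_i\,e^{-z-e^{-z}}\exp\big(-(1-P_i)e^{-z}(e^t-1)\big)\,dz.$$

Hence $G$ is Gumbel and independent of $I\sim P$. Also,

$$\mathbb P(\mathrm{gap}>t\mid I,G)\ge\exp\big(-e^{-G}(e^t-1)\big),\qquad \mathbb P(\mathrm{gap}\le t)\le1-e^{-t}\le t.\tag{2}$$

**(T4) The gradient of $F$.** The function $F$ is piecewise linear in the mean rewards. It equals the total reward of $x$ minus that of $y$. These profiles use different entries of $\theta^v$ exactly when $x^v\ne y^v$. So, almost everywhere, the gradient of $F$ with respect to the rewards at distance $k$ has squared norm $2Z_k$.

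### B.2 Proof of Lemma 4.1

Define

$$G^v(a)=V^v(a)-\sum_{w\in\mathrm{ch}(v)}\log\sum_{a'}e^{V^w(a')},\qquad p^v(a)=\frac{e^{G^v(a)}}{\sum_{a'}e^{G^v(a')}}.$$

Let $\mathcal B_k$ be generated by the mean rewards at distance at least $k$. When we later attach noisy observations and posterior samples to the leaves, we include them in every $\mathcal B_k$. The rewards at distance less than $k$ remain independent of $\mathcal B_k$.

**Lemma B.1.** *In the logit model:*

*(a) The variables $G^v(a)$ with $|v|=k$ are i.i.d. Gumbel.*

*(b) Given $\mathcal B_k$, the variables $\beta^w(a)$ with $|w|=k\ge1$ are independent, with laws $p^w$.*

*(c) The maps $(\beta^u)_{1\le|u|<k}$ are independent of the pair $(\mathcal B_k,(\beta^w)_{|w|=k})$.*

*Proof.* Part (a) is clear at the leaves. Condition on $\mathcal B_k$ and apply (T3) to (1), for each $v$ with $|v|=k-1$ and each $a$. These maximizations use disjoint sets of rewards, and the law of each maximizer factorizes as $\prod_wp^w(b_w)$. This proves (b). It also shows that the $G^v(a)$ with $|v|=k-1$ are i.i.d. Gumbel and independent of the pair in (c), which proves (a). The maps in (c) are functions of these variables and of the rewards at distance less than $k-1$. This proves (c). ∎

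By Lemma B.1, all the maps $\beta^w$ are i.i.d. If $x$ and $y$ agree at a player, they agree at her children. Otherwise they disagree at each child independently, with probability $1-\mathbb E\sum_ap(a)^2$.

To compute this probability, write $e^{G(a)}=1/E_a$ and $W=\sum_{a>1}1/E_a$. Integration by parts in $E_1$ gives

$$\mathbb E\,p(1)^2=\mathbb E\frac1{(1+WE_1)^2}=\mathbb E\frac{E_1}{1+WE_1}=\frac{h_K}K.$$

The offspring law is therefore $\mathrm{Bin}(B,q)$.

The sequence $h_K$ is strictly decreasing. Indeed, a mean of $K+1$ terms is the average of its leave-one-out means, and $t\mapsto1/t$ is strictly convex. The classification then follows from

$$h_2=\tfrac23,\qquad h_3>\tfrac12,\qquad h_4<\tfrac12,$$

which we now prove.

*The case $K=2$.* The variable $X=E_1E_2/(E_1+E_2)$ has the law of $SU(1-U)$, with $S\sim\mathrm{Gamma}(2)$ and $U$ uniform and independent. Its moments are $\mathbb EX^j=(j+1)!\,(j!)^2/(2j+1)!$. The first five are

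$$\tfrac13,\quad\tfrac15,\quad\tfrac6{35},\quad\tfrac4{21},\quad\tfrac{20}{77}.$$

In particular $h_2=2\,\mathbb EX=2/3$.

*The case $K=3$.* Let $e_2,e_3$ be the elementary symmetric polynomials of a uniform probability vector with three coordinates. Then $\mathbb Ee_3=1/60$ and $\mathbb E[e_2e_3]=1/210$. Factoring out $E_1+E_2+E_3$ and using Cauchy–Schwarz,

$$h_3=9\,\mathbb E\frac{e_3}{e_2}\ge\frac{9(\mathbb Ee_3)^2}{\mathbb E[e_2e_3]}=\frac{21}{40}.$$

*The case $K=4$.* Let $s$ and $d$ be the sum and difference of two independent copies of $X$. Then $h_4=\mathbb E[s-d^2/s]$. The moments above give

$$\mathbb Ed^2=\tfrac8{45},\quad\mathbb E[d^2s]=\tfrac{22}{105},\quad\mathbb E[d^2s^2]=\tfrac{158}{525},\quad\mathbb E[d^2s^3]=2\big(\tfrac{20}{77}+\tfrac4{63}-\tfrac{12}{175}\big)<0.51.$$

The inequality $1/s\ge2P-sP^2$ with $P=(3-s)/2$ reads $1/s\ge3-\frac{13}4s+\frac32s^2-\frac14s^3$. It yields $\mathbb E[d^2/s]>0.176$. Hence $h_4<\frac23-0.176<\frac12$. ∎

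### B.3 Linear response to noise at the leaves

Put $M_j=1+m+\dots+m^j$. The offspring variance is at most $m$, so the Galton–Watson moment formulas and Cauchy–Schwarz give

$$\mathbb EZ_j=m^j,\qquad\mathbb EZ_j^2\le m^jM_j,\qquad\mathbb EZ_j^{3/2}\le m^jM_j^{1/2}.\tag{3}$$

For functions $g^v:[K]\to\mathbb R$, write $\Sigma_k(g)=\sum_{|v|=k}[g^v(x^v)-g^v(y^v)]$.

**Lemma B.2.** *Let $k\ge1$, and let the $g^v$ be square integrable and $\mathcal B_k$-measurable. Then $\Sigma_k(g)$ has a symmetric law, and*

$$\mathbb E\,\Sigma_k(g)^2=q^{k-1}\sum_{|v|=k}\mathbb E\sum_{a,a'}p^v(a)p^v(a')\big(g^v(a)-g^v(a')\big)^2.$$

*Proof.* Condition on $\mathcal B_k$ and on the maps at distance less than $k$. By Lemma B.1, the summands are then independent. A summand vanishes if $x$ and $y$ agree at the parent of $v$. Otherwise $x^v$ and $y^v$ are independent draws from $p^v$, so the summand is symmetric. By Lemma B.1(c), disagreement at the parent has probability $q^{k-1}$ and is independent of $\mathcal B_k$. ∎

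Now let $D=n+1$ and $0<\sigma\le1$. Observe every leaf mean with independent Gaussian noise of variance $\sigma^2$. Let $\mathcal G$ be generated by these observations and the exact non-leaf means. Draw $\tilde\theta$ as an independent copy of $\theta$ given $\mathcal G$. A tilde marks quantities computed from $\tilde\theta$, while $x,y,\beta$ always refer to $\theta$. Set

$$\Delta^v=\tilde V^v-V^v,\qquad S^v=\sum_{w\in\mathrm{ch}(v)}\operatorname{osc}\Delta^w,\qquad H=\Sigma_1(\Delta).$$

**Lemma B.3.** *For $|v|=n-1-j$ with $0\le j<n$,*

$$\mathbb E(S^v)^3\le C\sigma^3m^jM_j^{1/2}.\tag{4}$$

*Moreover, there is $c_0=c_0(K,B)>0$ such that, whenever $\sqrt\sigma\sum_{j<n}M_j^{1/4}\le c_0$,*

$$\min\big\{\|\tilde F-F\|_2,\ \|H\|_2\big\}\ge c\,\sigma m^{n/2}.$$

*Proof.* Each child $w$ of $v$ is at distance $j$ from the leaves. Apply (T1), conditionally on $\mathcal G$, to each difference $V^w(a)-V^w(a')$. By (T2), (T4) and the symmetry between actions,

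$$\mathbb E|\Delta^w(a)-\Delta^w(a')|^3\le C\sigma^3\,\mathbb EZ_j^{3/2}.$$

Together with (3), this proves (4).

For a non-leaf $v$, define the remainder $\rho^v$ by

$$\Delta^v(a)=\sum_{w\in\mathrm{ch}(v)}\Delta^w(\beta^w(a))+\rho^v(a).$$

It is the gain from choosing a new maximizer in (1) after the perturbation. If $\mathrm{gap}^v(a)$ is the gap in the unperturbed maximization, then

$$0\le\rho^v(a)\le S^v\,\mathbf 1\{\mathrm{gap}^v(a)\le S^v\}.\tag{5}$$

The variable $S^v$ is $\mathcal B_{|v|+1}$-measurable. Applying (2) conditionally gives $\mathbb E\rho^v(a)^2\le\mathbb E(S^v)^3$.

Unrolling the definition of $\rho$ along $x$ and $y$ gives the exact identities

$$H=\Sigma_n(\Delta)+\sum_{k=1}^{n-1}\Sigma_k(\rho),\qquad\tilde F-F=H+\Sigma_0(\rho).\tag{6}$$

Take $k=n-1-j$. By (4) and Lemma B.2, or by (4) alone when $k=0$,

$$\|\Sigma_k(\rho)\|_2\le C\big(m^k\sigma^3m^jM_j^{1/2}\big)^{1/2}\le C\sigma m^{n/2}\cdot\sqrt\sigma\,M_j^{1/4}.\tag{7}$$

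It remains to bound the leading term from below. Fix a leaf $\ell$, and let $\omega$ be the posterior variance of $\theta^\ell(1)$. Conditionally on everything except $\tilde\theta^\ell(1)$, the second moment of $\Delta^\ell(1)-\Delta^\ell(2)$ is at least $\omega$. Since $\mathbb Ee^{-\theta}=1$, (T2) gives $\mathbb E[1/\omega]\le2\sigma^{-2}$. By Lemma B.2 and Cauchy–Schwarz,

$$\mathbb E\,\Sigma_n(\Delta)^2\ge m^n\,\mathbb E[p^\ell(1)p^\ell(2)\,\omega]\ge m^n\,\frac{\big(\mathbb E\sqrt{p^\ell(1)p^\ell(2)}\big)^2}{\mathbb E[1/\omega]}\ge c\,\sigma^2m^n.$$

For small $c_0$, the remainders (7) sum to at most half of $\|\Sigma_n(\Delta)\|_2$. The claim follows from (6). ∎

### B.4 Proof of Theorem 4.2

The price $F$ is a function of the rewards at distance less than $n$ and of $(G^v)_{|v|=n}$. By Lemma B.1(a), the latter are i.i.d. Gumbel, and they are independent of the former. So $\Gamma_n$ does not depend on $D$, and we may take $D=n+1$.

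*Upper bounds.* Let $F_n$ be the conditional mean of $F$ given the non-leaf rewards. By (T1) and (T4),

$$\Gamma_n\le C\,\mathbb EZ_n=Cm^n,\qquad\mathbb E|F-F_n|\le C\,\mathbb E\sqrt{Z_n}.\tag{8}$$

If $m=1$, Kolmogorov's estimate for critical branching processes gives $\mathbb P(Z_n>0)\le C/n$. Hence

$$\mathbb E\sqrt{Z_n}\le\big(\mathbb EZ_n\cdot\mathbb P(Z_n>0)\big)^{1/2}\le Cn^{-1/2}.\tag{9}$$

Since $F$ is a difference of two Gumbel variables, $\mathbb E|F-F_n|^3\le C$. Cauchy–Schwarz then gives $\Gamma_n\le C(\mathbb E|F-F_n|)^{1/2}\le Cn^{-1/4}$.

*Lower bounds.* Conditioning on more information reduces the expected variance. So for every $\sigma$ allowed in Lemma B.3,

$$\Gamma_n\ge\mathbb E\,\mathrm{Var}(F\mid\mathcal G)=\tfrac12\,\mathbb E(\tilde F-F)^2\ge c\,\sigma^2m^n.$$

We may take $\sigma=cn^{-2}$ if $m<1$, $\sigma=cn^{-5/2}$ if $m=1$, and $\sigma=cm^{-n/2}$ if $m>1$. ∎

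### B.5 Proof of Theorem 4.3

Define truncated values by $V_0^v(a)=\max_b\theta^v(a,b)$ and

$$V_k^v(a)=\max_b\Big\{\theta^v(a,b)+\sum_wV_{k-1}^w(b_w)\Big\}.$$

Define $\hat V_k^v$ in the same way from $\hat\theta$. We compare $Q_n^v$ with $V^v$ in three steps.

*Bisection error.* In sweep $k$, child $w$ accepts action $a$ exactly when the offer is at least $t_k^w(a)=\max Q_{k-1}^w-Q_{k-1}^w(a)$. Thus $\hat\tau_k^w\ge t_k^w$, and any finite estimate exceeds its threshold by at most $2^{1-J}\Lambda^v$. The estimate is finite whenever the threshold is at most $\Lambda^v$.

A maximizer of $\hat\theta^v(a,b)-\sum_wt_k^w(b_w)$ has total cost at most $\Lambda^v$, because some profile costs nothing. Hence $Q_k^v(a)$ lies below this maximum by at most $\eta^v=2^{1-J}B\Lambda^v$. It follows that

$$\operatorname{osc}(Q_k^v-\hat V_k^v)\le\eta^v+\sum_w\operatorname{osc}(Q_{k-1}^w-\hat V_{k-1}^w).$$

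The sample $\hat\theta^v$ has the prior law, so $\mathbb E\Lambda^v\le C$. Our choice of $J$ gives $\mathbb E\eta^v\le C/T$ and $\mathbb E\operatorname{osc}(Q_n^v-\hat V_n^v)\le C/T$.

*Statistical error.* Given the sampling data, $\theta$ and $\hat\theta$ are independent copies, with independent log-concave coordinates of variance at most $1/N$. The truncated recursion is again a logit model, since $\max_b\theta^u(a,b)$ is a shifted Gumbel variable. So (T1), (T4) and (3) give

$$\mathbb E\operatorname{osc}(\hat V_n^v-V_n^v)\le C\sqrt{M_n/N}.$$

*Truncation error.* If the leaves are within distance $n$ of $v$, then $V_n^v=V^v$. Otherwise, $V_n^v(a)-V_n^v(a')$ and $V^v(a)-V^v(a')$ are the same function of the first $n$ layers of her subtree and of boundary values. In both cases the boundary values are i.i.d. Gumbel and independent of those layers. The two differences therefore have the same conditional mean, and (8) gives $\mathbb E\operatorname{osc}(V_n^v-V^v)\le C\,\mathbb E\sqrt{Z_n}$.

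Altogether, every player satisfies $\mathbb E\operatorname{osc}(Q_n^v-V^v)\le C\zeta$, where

$$\zeta=T^{-1}+\sqrt{M_n/N}+\mathbf 1_{\{n<D-1\}}\,\mathbb E\sqrt{Z_n}.$$

*Regret during commitment.* The children answer as they did in sweep $n+1$. They accept all offers, so there is no deviation regret. The payment regret in one round is at most

$$\eta^v+\sum_w\operatorname{osc}(Q_n^w-V^w).$$

The action regret splits into two losses. The choice of $a$ loses at most $\operatorname{osc}(Q_n^v-V^v)$. The choice of $b$ loses

$$\mu^{\star,v}(a)-\mu^v(a,b)\le\eta^v+\operatorname{osc}(\hat\theta^v-\theta^v)+\sum_w\operatorname{osc}(Q_n^w-V^w).$$

Each of these bounds has expectation at most $C\zeta$.

*Regret before commitment.* We always have $\operatorname{osc}V^u\le\operatorname{osc}\theta^u$ and $\operatorname{osc}Q_k^u\le\Lambda^u$, and the offers made by $v$ are at most $2\Lambda^v$. So each earlier round costs at most $C$ in expectation. We obtain

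$$\mathbb E\,\overline{\mathfrak R}^v\le C\min\big\{T,\ N+(n+1)J+T\zeta\big\},\qquad J\le C(n+\log T).$$

It remains to substitute the parameters.

- If $m<1$, then $M_n\le C$ and $\mathbb E\sqrt{Z_n}\le m^n\le1/T$. The bound is $CT^{2/3}$.
- If $m=1$, then $M_n=n+1$, and (9) gives $\zeta\le CT^{-1/5}$. The bound is $CT^{4/5}$.
- If $m>1$ and $T\ge m^D$, then $n\le C\log T$ and $M_n\le Cm^D$. The bound is $Cm^{D/3}T^{2/3}$. If $T<m^D$, the bound $CT$ suffices. ∎

### B.6 Proof of Theorem 4.4

Let $n=D-1$, and let $\varepsilon_0>0$ be a small constant. Set

$$T'=\max\{T,\lceil m^n/\varepsilon_0^2\rceil\},\qquad\sigma=1/\sqrt{T'},\qquad\varepsilon=\sigma m^{n/2}\le\varepsilon_0.$$

Since $\sum_{j<n}M_j^{1/4}\le Cm^{n/4}$, Lemma B.3 applies when $\varepsilon_0$ is small.

Draw $T'$ noisy observations of every mean in advance, and let the protocol read them as it plays. Its actions are functions of these observations, the non-leaf means and its own randomness. Given all this information, the law of $\theta$ is its law given $\mathcal G$, because Gaussian sample means are sufficient statistics. The root's action regret in round $t$ is at least $\tau^r(A_t^r)$, and

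$$\mathbb E\,\tau^r(A_t^r)=\tfrac12\,\mathbb E\big[\tau^r(A_t^r)+\tilde\tau^r(A_t^r)\big]\ge\tfrac12\,\mathbb E\min_a\big[\tau^r(a)+\tilde\tau^r(a)\big].\tag{10}$$

We now find an event on which the two copies clearly prefer different actions. Lemma B.3 gives $\|H\|_2\ge c\varepsilon$ and $\|H\|_3\le\|S^r\|_3\le C\varepsilon$. By Hölder's inequality,

$$\mathbb EH^2\le t^2+\|H\|_3^2\,\mathbb P(|H|>t)^{1/3}.$$

Since $H$ is symmetric, there are $\kappa,c_1>0$, independent of $\varepsilon_0$, with $\mathbb P(H\le-3\kappa\varepsilon)\ge2c_1$. For small $\varepsilon_0$, Markov's inequality then shows that

$$\mathcal E_1=\{H\le-3\kappa\varepsilon,\ S^r\le1/2\}$$

has probability at least $c_1$.

This event depends only on $\mathcal B_1$ and the maps $(\beta^w)_{|w|=1}$. By (T3), it is independent of

$$\mathcal E_2=\Big\{G^r(2)=\max_{a\ne1}G^r(a)\in[0,1],\quad\kappa\varepsilon\le G^r(1)-G^r(2)\le2\kappa\varepsilon\Big\},$$

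which has probability at least $c\varepsilon$. Given $\mathcal E_1\cap\mathcal E_2$, inequality (2) shows that $\mathrm{gap}^r(1)>1/2$ with probability at least $\exp(1-e^{1/2})>1/2$.

When all three events occur, (5) gives $\rho^r(1)=0$, and (6) gives

$$\tilde F=F+H-\rho^r(2)\le-\kappa\varepsilon.$$

Thus $\tilde\tau^r(1)\ge\kappa\varepsilon$, while $\mathcal E_2$ gives $\tau^r(a)\ge\kappa\varepsilon$ for every $a\ne1$. The right side of (10) is therefore at least $c\varepsilon^2\ge c\min\{1,m^D/T\}$. Summing over $t$ completes the proof. ∎

### B.7 Proof of Theorem 4.6

**Part 1.** Given the rewards in the subtree of $w$, the $K$ values $\beta^w(a)$ are i.i.d. So $\beta^w$ is constant with conditional probability at least $K^{1-K}$. A disagreement at distance $k$ requires $k$ nonconstant maps. Revealing them from the bottom up gives $\mathbb EZ_k\le(1-K^{1-K})^k$. Now apply (T1) and (T4) to all rewards at distance at least $n$.

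**Part 2.** Throughout, $B$ is sufficiently large in terms of $K$ only. Let $\varphi$ be the reward density, let $\Psi(z)=\mathbb P(\theta>z)$, and let $u=\Psi^{-1}$ on $(0,1)$. The function $I=\varphi\circ u$ is positive and concave (Bobkov, 1996), and $u'=-1/I$. Hence $I(p)/p$ is nonincreasing and $I(p)/(1-p)$ is nondecreasing. Set

$$L=K^B,\quad\varepsilon=B^{-3},\quad\lambda=\log\frac1\varepsilon,\quad R=32\lambda,\quad p_0=\frac1{\varepsilon L},\quad s=\frac{p_0}{I(p_0)}.$$

We have $Rp_0\le1/2$. The monotonicity properties give

$$\varphi(z)\le\Psi(z)/s\quad\text{for almost every }z\le u(p_0).\tag{11}$$

They also give $1/I(p)\le s/p$ for $p\le p_0$, and $1/I(p)\le2s/p_0$ for $p_0\le p\le1/2$. Integrating,

$$u(\varepsilon/L)-u(Rp_0)\le(2\lambda+2R)s.\tag{12}$$

Call a player $v$ *expensive* if $\max\tau^v\ge s/8$. For a non-leaf $v$, write $\beta(a)$ for the maximizer in (1). The next lemma shows that the children's prices confine this maximizer to a small set.

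**Lemma B.4.** *Every player is expensive with probability at least $1/2$. For every non-leaf player there is a set $\mathcal S\subset[K]^B$, determined by her children's prices, such that*

$$|\mathcal S|\le\varepsilon L/8,\qquad\mathbb P(\beta(a)\notin\mathcal S)\le3\varepsilon\quad\text{for each }a.$$

*Relabeling the actions in a child's price vector relabels the corresponding coordinate of $\mathcal S$.*

*Proof.* We use induction from the leaves. For a leaf, (11) gives

$$\mathbb P\big(|\theta(1)-\theta(2)|<s/8\big)\le p_0+\tfrac14\le\tfrac12.$$

Now let $v$ be a non-leaf. Her children are independent, so at least $B/4$ of them are expensive, except with probability $e^{-B/8}\le\varepsilon$. In the exceptional case set $\mathcal S=\varnothing$. Otherwise, condition on their prices and write $\chi(b)=\sum_w\tau^w(b_w)$. Let $z_0$ be the smallest solution of $\sum_b\Psi(z_0+\chi(b))=\lambda$, and define

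$$\mathcal S=\{b:z_0+\chi(b)\le u(\varepsilon/L)\},\qquad\mathcal S'=\{b:z_0+\chi(b)\le u(Rp_0)\}.$$

*The maximizer lies in $\mathcal S$.* The probability that $\theta^v(a,b)-\chi(b)\le z_0$ for all $b$ is at most $e^{-\lambda}=\varepsilon$. The probability that $\theta^v(a,b)-\chi(b)>z_0$ for some $b\notin\mathcal S$ is at most $L\cdot\varepsilon/L$. Adding the exceptional case gives $\mathbb P(\beta(a)\notin\mathcal S)\le3\varepsilon$.

*The set $\mathcal S$ is small.* The definition of $z_0$ gives $|\mathcal S'|\le\lambda/(Rp_0)=\varepsilon L/32$. For each expensive child, mark an action of price zero and an action of maximal price. Put $j=\lceil16(\lambda+R)\rceil=O(\log B)$. By (12), switching $j$ expensive children from their dearest action to their free action takes a profile in $\mathcal S$ to one in $\mathcal S'$.

Draw $b$ uniformly from $[K]^B$, and let $U$ be the set of expensive children assigned a marked action. Its size $d$ has mean at least $B/(2K)$. So $d\ge B/(4K)$, except with probability $e^{-B/(16K)}$. Condition on such a set $U$ and on $b$ outside $U$. Then $b$ is uniform on a cube $\{0,1\}^d$, where $1$ denotes the dearest action.

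Let $\alpha_i$ and $\alpha_i'$ be the fractions of the points with $i$ ones that lie in $\mathcal S$ and $\mathcal S'$. Deleting $j$ random elements from a uniform $i$-set gives a uniform $(i-j)$-set. Therefore $\alpha_i\le\alpha'_{i-j}$. For $|i-d/2|\le d^{2/3}$,

$$\binom di\Big/\binom d{i-j}=\big(1+O(d^{-1/3})\big)^j\le2.$$

The other values of $i$ have total probability at most $2e^{-2d^{1/3}}$. Summing over $i$ and removing the conditioning,

$$|\mathcal S|/L\le2|\mathcal S'|/L+\varepsilon/16\le\varepsilon/8.$$

*The player is expensive.* The winning reward $\theta^v(1,\beta(1))$ exceeds $u(p_0)$ with probability at most $3\varepsilon+(\varepsilon L/8)p_0=3\varepsilon+1/8$. Restricted to the complementary event, and given the children's prices, the law of $\mu^{\star,v}(1)$ has density at $z$ equal to

$$\sum_b\mathbf 1_{\{z+\chi(b)\le u(p_0)\}}\,\varphi(z+\chi(b))\prod_{b'\ne b}\big(1-\Psi(z+\chi(b'))\big).$$

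By (11), this is at most $1/s$ times the probability that exactly one of the values $\theta^v(1,b)-\chi(b)$ exceeds $z$. So the density is at most $1/s$. Since $\mu^{\star,v}(2)$ uses independent rewards,

$$\mathbb P\big(|\mu^{\star,v}(1)-\mu^{\star,v}(2)|<s/8\big)\le3\varepsilon+\tfrac18+\tfrac14\le\tfrac12.\qquad∎$$

We now compare two hierarchies with the same non-leaf rewards and independent leaf rewards. A tilde marks the second copy. Call a law on pairs of price vectors *scrambled* if it is invariant under permutations of the coordinates of the second vector alone. We claim that, for every $v$, the law of $(\tau^v,\tilde\tau^v)$ is within total variation distance $\delta=4K\varepsilon$ of a scrambled law.

At a leaf the law is scrambled. Suppose the claim holds for the children of $v$. Their pairs of price vectors are i.i.d., with a law $\nu\le\nu_0+\nu_1$. Here $\nu_0$ is a scrambled probability measure, and $\nu_1$ is a positive measure of mass at most $\delta$. We bound

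$$\mathbb P(\beta(a)\in\tilde{\mathcal S})=\int\sum_b\mathbb P\big(\beta(a)=b\mid\tau^{\mathrm{ch}(v)}\big)\,\mathbf 1_{\{b\in\tilde{\mathcal S}\}}\,d\nu^{\otimes B}$$

by expanding $(\nu_0+\nu_1)^{\otimes B}$.

Consider a term with $i$ factors $\nu_1$. It is unchanged if the second vectors of the other $B-i$ children are permuted uniformly and independently. After these permutations, a fixed $b$ belongs to $\tilde{\mathcal S}$ with probability at most $|\tilde{\mathcal S}|/K^{B-i}\le K^i\varepsilon/8$. Since $KB\delta\le1$,

$$\mathbb P(\beta(a)\in\tilde{\mathcal S})\le\frac\varepsilon8\sum_i\binom Bi(K\delta)^i=\frac\varepsilon8(1+K\delta)^B\le\varepsilon.$$

Combine this with Lemma B.4 for the second copy. With probability at least $1-4K\varepsilon$, we have $\beta(a)\notin\tilde{\mathcal S}$ and $\tilde\beta(a)\in\tilde{\mathcal S}$ for all $a$. On this event, $\mu^{\star,v}$ and $\tilde\mu^{\star,v}$ coincide with the vectors

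$$\Big(\max_{b\notin\tilde{\mathcal S}}\{\theta^v(a,b)-\chi(b)\}\Big)_a,\qquad\Big(\max_{b\in\tilde{\mathcal S}}\{\theta^v(a,b)-\tilde\chi(b)\}\Big)_a,$$

where an empty maximum is set to zero. These two vectors use disjoint sets of rewards. Given the children's prices, they are independent, and each has i.i.d. coordinates. Their price vectors therefore have a scrambled law. This proves the claim for $v$, with the same $\delta$.

At the root, the claim gives $\mathbb P(a^\star=\tilde a^\star)\le1/K+\delta$. Let $P_a$ be the conditional probability that $a^\star=a$ given the non-leaf rewards. Then

$$\mathbb E\sum_a(P_a-1/K)^2=\mathbb P(a^\star=\tilde a^\star)-1/K\le\delta.$$

Every predictor thus succeeds with probability at most

$$\mathbb E\max_aP_a\le\frac1K+\sqrt{\frac{4K}{B^3}}\le\frac1K+\frac1B,$$

where the last step uses $B\ge4K$. ∎
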